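# How Many Joint Actions Can Concave Value Factorization Rank? Matching Bounds for Random Payoff Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

ConcaveQ replaces monotonic mixing of scalar per-agent utilities by concave mixing, which can always recover the best joint action of a state. We determine how far down the ranking this guarantee extends. Consider $n$ agents with a fixed number $k$ of actions each, and a payoff table whose ranking is uniformly random. Let $t^*$ be the largest number of top joint actions that some concave factorization ranks first and in the correct order. With high probability as $n\to\infty$,

$$
\log_2t^*=\begin{cases}n\log_2\frac{2k}{k+1}+O(\log n)&\text{for odd }k\ge3,\\[2pt] n-\sqrt{2n}+O\big(n^{1/4}\sqrt{\log n}\big)&\text{for even }k\ge4.\end{cases}
$$

The upper bound covers all concave mixers and all scalar utilities, even those chosen after seeing the table. The matching construction uses explicit utilities, with exponential precision and network width.

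## Introduction

Value factorization in cooperative multi-agent reinforcement learning (MARL) writes the joint action value as a function of one scalar utility per agent. VDN (Sunehag et al. 2018) and QMIX (Rashid et al. 2018) use monotonic mixers, so an agent's preferred action cannot depend on what its teammates do. Li et al. (2023) proposed ConcaveQ, which uses a concave mixer. They argue that monotonic factorization misses most optimal actions when these are placed at random. Their Proposition 1 states that a concave function can recover the optimal joint action of any state.

That guarantee concerns one joint action out of $k^n$. A task may offer many good ways to coordinate, and a soft policy, such as the one ConcaveQ trains, depends on more than the maximizer. We therefore ask **how many of the best joint actions a concave factorization can rank correctly**. For the worst table, the answer is at most five once $k\ge3$ and $n\ge2$. Following Li et al., we place the good actions at random.

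For fixed $k$ and large $n$, monotonic factorization then typically ranks just one joint action. We show that concave factorization ranks about $(2k/(k+1))^n$ for odd $k\ge3$, about $2^{n-\sqrt{2n}}$ for even $k\ge4$, and no more. Proposition 1 can thus be improved exponentially on random tables, but for $k\ge3$ only to an exponentially small fraction of the table. The answer is not monotone in $k$: four actions allow exponentially more than five.

The main difficulty is that utilities are learned, so their spacing is arbitrary and may depend on the table. Our construction exploits this freedom by giving every agent its own scale. For even $k\ge4$, our upper bound shows that no other spacing improves even the second term of the exponent.

## Background

**Concave Factorization.** Fix a state and omit it from the notation. Each agent has an action set $A$ of size $k$. A concave factorization is
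$$Q_{tot}(\mathbf u)=f\big(Q_1(u_1),\dots,Q_n(u_n)\big),$$
with arbitrary $Q_j:A\to\mathbb R$ and concave $f:\mathbb R^n\to\mathbb R$.

List the joint actions as $\mathbf u^1,\mathbf u^2,\dots$ in decreasing order of the true value $Q_{jt}$, and let $T_t=\{\mathbf u^1,\dots,\mathbf u^t\}$. A factorization *recovers the top $t$* if
$$Q_{tot}(\mathbf u^1)>\dots>Q_{tot}(\mathbf u^t)>Q_{tot}(\mathbf u)\quad\text{for all }\mathbf u\notin T_t .$$
Let $t^*$ be the largest $t$ recovered by some concave factorization.

**Random Tables.** The ranking is uniformly random, as it is when $Q_{jt}$ has i.i.d. continuous entries. Throughout, $k$ is fixed and implicit constants depend only on $k$. Logarithms are binary, and "whp" means with probability tending to one as $n\to\infty$. We put $h=\lceil k/2\rceil$ and $\pi=h/k$.

Whp no monotonic mixer recovers the top two. Indeed, whp $\mathbf u^1$ and $\mathbf u^2$ differ in at least two agents. If $\mathbf u^1$ is the unique maximizer, it maximizes every utility. Switching one differing coordinate of $\mathbf u^2$ to that of $\mathbf u^1$ then gives a third joint action valued at least as highly as $\mathbf u^2$.

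**Grids.** Injective utilities identify $A^n$ with a *grid* $X_1\times\dots\times X_n\subset\mathbb R^n$, where $X_j=Q_j(A)$. A set $T\subseteq A^n$ is *closed* in a grid if $\operatorname{conv}T$ contains no grid point outside $T$.

**Lemma 1.** *(a) If $t^*\ge t$, then $T_t$ is closed in some grid.*

*(b) Suppose that, in some grid, no grid point $z$ lies in $\operatorname{conv}(T_t\setminus\{z\})$. Then a concave mixer on that grid has $Q_{tot}=Q_{jt}$ on $T_t$ and $Q_{tot}\le Q_{jt}$ elsewhere. In particular, $t^*\ge t$.*

*Proof.* (a) On the hull of the utility vectors of $T_t$, concavity gives $f\ge Q_{tot}(\mathbf u^t)$. Every other utility vector therefore has positive distance from this hull. This persists under a small perturbation that makes the utilities injective.

(b) For each grid point $z$, choose an affine $L_z$ with $L_z(z)=1$ and $L_z\le0$ on $T_t\setminus\{z\}$. With $M=\max Q_{jt}$, take
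$$f(x)=M-\sum_z\big(M-Q_{jt}(z)\big)\operatorname{ReLU}\big(L_z(x)\big).\tag{1}$$
This function is concave and has the stated values. ∎

For $k=2$, every grid point is a vertex of a box, so $t^*=2^n$. For $k\ge3$ and $n\ge2$, consider a table whose top six are $(a,b,1,\dots,1)$ with $a\ne b$ in $\{1,2,3\}$. In any grid, one of the first agent's actions $1,2,3$, say $b$, lies between the other two. Then $(b,b,1,\dots,1)\in\operatorname{conv}T_6$, so $t^*\le5$.

## Related Work

**Value Factorization Approaches.** Mahajan et al. (2019) and Rashid et al. (2020) analyze failures of monotonic mixing, and Tao et al. (2026) study suboptimal stable points of factorized learning. QPLEX (Wang et al. 2021) and QFIX (Baisero et al. 2025) gain expressiveness by feeding the joint action to the mixer, so they lie outside our model. The ConcaveQ mixer is a negated input-convex network (Amos, Xu, and Kolter 2017). We know of no earlier bounds on how much of a ranking it can recover.

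**Random Convex Hulls.** Wendel (1962) computed the probability that a symmetric random sample surrounds the origin. Thresholds for the volume or measure captured by a random hull appear in Dyer, Füredi, and McDiarmid (1992), Pafis (2023), and Brazitikos and Pafis (2026). Hayakawa, Lyons, and Oberhauser (2021) show that the number of samples needed to capture a given point is its inverse halfspace depth, up to a factor $O(n)$.

This standard depth argument gives our upper bound for odd $k$. For even $k$, it gives only $\mathrm{poly}(n)\,2^n$. Those works also fix the distribution. Here we need the first time that *any* further grid point is captured, in the best grid for the sample.

**Stretched Grids and Tries.** Giving each coordinate its own scale is an idea from the stretched grids of Bukh, Matoušek, and Nivasch (2011). Empty polytopes in exponentially spaced grids are studied by Ambrus et al. (2023) and Arun and Dillon (2024).

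The count in our construction parallels the height of a random PATRICIA trie on $t$ strings. That height is $\log t+(1+o(1))\sqrt{2\log t}$ for unbiased bits (Pittel and Rubin 1990), while the correction is doubly logarithmic for biased bits (Drmota, Magner, and Szpankowski 2017). Our proofs do not rely on these results.

## Characterizing Limitations of Concave Factorization

**Theorem 1.** *Fix $k\ge3$ and let the ranking be uniformly random. Then whp*
$$
\log t^*\le\begin{cases}n\log\frac{2k}{k+1}+O(\log n)&\text{for odd }k,\\[2pt] n-\sqrt{2n}+O\big(n^{1/4}\sqrt{\log n}\big)&\text{for even }k.\end{cases}
$$

**Proof Sketch.** We show that an initial segment of the ranking is closed in no grid. The full proof is in Appendices A.1 and A.2.

***Step 1:*** *Capture a median.* Consider a grid point whose coordinates are all medians. Every closed halfspace containing it holds at least a fraction $\pi^n$ of the grid. It therefore enters the hull after $\mathrm{poly}(n)\,\pi^{-n}$ samples. This settles odd $k$.

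***Step 2:*** *Use many medians.* For even $k$ there are $2^n$ such points, and capturing one is enough. With about $2^{n-d}$ samples, the halfspace argument handles all but $d$ suitably chosen coordinates. Whatever the utilities, the remaining coordinates can be matched with probability at least $2^{-d^2/2-o(d^2)}$. Either one attempt is nearly sure to succeed, or there are $2^{n-o(n)}$ independent attempts. So $d$ can be taken just below $\sqrt{2n}$.

***Step 3:*** *Cover all utilities.* We reduce the failure probability to $2^{-n^4}$ and sum over the $2^{O(n^3)}$ combinatorial types of grid.

Concavity enters only through Lemma 1(a), so the theorem also holds for quasi-concave mixers.

## Method

We now construct factorizations that match Theorem 1.

### Utility Design

Let $\varepsilon=(2n)^{-(n+2)}$ and $\varepsilon_j=\varepsilon^{(k+1)^j}$. Assign to the actions of agent $j$, in any fixed order, the utilities
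$$X_j=\{\varepsilon_j,\varepsilon_j^2,\dots,\varepsilon_j^{h}\}\ \cup\ \{1-\varepsilon_j,1-\varepsilon_j^2,\dots,1-\varepsilon_j^{k-h}\}.\tag{2}$$
These form two clusters. The *bit* of an action is the cluster that contains it. The utilities do not depend on the table, so the same ones serve every state.

### Mixing Network Design

We use the mixer (1). It consists of an affine layer with weights of either sign, one ReLU layer, and non-positive output weights. This form is allowed by Theorem 2 in the main text of Li et al.

**Theorem 2.** *Fix $k\ge3$, let the ranking be uniformly random, and use the utilities (2). There is a deterministic $t$ with*
$$
\log t\ge\begin{cases}n\log\frac{2k}{k+1}-O(\log n)&\text{for odd }k,\\[2pt] n-\sqrt{2n}-O(\log n)&\text{for even }k,\end{cases}
$$
*such that whp a mixer of the form (1) equals $Q_{jt}$ on $T_t$ and is at most $Q_{jt}$ elsewhere. In particular, whp $t^*\ge t$.*

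**Proof Sketch.** Suppose a grid point is a convex combination of other grid points. Each coordinate that varies fixes, approximately, the ratio of two weights. Because the scales in (2) cannot cancel, these pairs form a tree. It follows that the $i+1$ heaviest points have equal bits in all but $i$ coordinates. A first-moment count excludes such configurations from $T_t$. The full proof is in Appendix A.3.

## Conclusions

For random tables and fixed $k$, we have determined the exponential rate of the number of joint actions that concave factorization can rank. For even $k\ge4$ we have also determined the second term.

The limitation comes from scalar utilities. If each agent instead places its actions on a circle in $\mathbb R^2$, every joint action is a vertex of the product polytope, and (1) represents any table exactly.

These results concern representation and make no claim about training. The construction has width $k^n$ and doubly exponentially small utility gaps. Theorem 1 also applies to small networks and bounded precision, but we do not determine the optimum under those restrictions.

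## References

- Alon, N. 1995. Tools from higher algebra. In *Handbook of Combinatorics*.
- Ambrus, G.; Balko, M.; Frankl, N.; Jung, A.; and Naszódi, M. 2023. On Helly numbers of exponential lattices. arXiv:2301.04683.
- Amos, B.; Xu, L.; and Kolter, J. Z. 2017. Input convex neural networks. In *ICML*.
- Arun, S.; and Dillon, T. 2024. Improved Helly numbers of product sets. arXiv:2409.07262.
- Baisero, A.; et al. 2025. Fixing incomplete value function decomposition for multi-agent reinforcement learning. arXiv:2505.10484.
- Brazitikos, S.; and Pafis, M. 2026. Discrete log-concavity and threshold phenomena for atomic measures. arXiv:2601.15444.
- Bukh, B.; Matoušek, J.; and Nivasch, G. 2011. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* 182.
- Drmota, M.; Magner, A.; and Szpankowski, W. 2017. Asymmetric Rényi problem. arXiv:1711.01528.
- Dyer, M.; Füredi, Z.; and McDiarmid, C. 1992. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3.
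- Goodman, J. E.; and Pollack, R. 1986. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.* 1.
- Goreinov, S. A.; and Tyrtyshnikov, E. E. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
- Hayakawa, S.; Lyons, T.; and Oberhauser, H. 2021. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
- Li, H.; Zhou, H.; Zou, Y.; Yu, D.; and Lan, T. 2023. ConcaveQ: Non-monotonic value function factorization via concave representations in deep multi-agent reinforcement learning. arXiv:2312.15555.
- Mahajan, A.; Rashid, T.; Samvelyan, M.; and Whiteson, S. 2019. MAVEN: Multi-agent variational exploration. arXiv:1910.07483.
- Pafis, M. 2023. Threshold for the expected measure of the convex hull of random points with independent coordinates. arXiv:2303.02465.
- Pittel, B.; and Rubin, H. 1990. How many random questions are necessary to identify $n$ distinct objects? *J. Combin. Theory Ser. A* 55.
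- Rashid, T.; et al. 2018. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. In *ICML*.
- Rashid, T.; et al. 2020. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. In *NeurIPS*.
- Sunehag, P.; et al. 2018. Value-decomposition networks for cooperative multi-agent learning based on team reward. In *AAMAS*.
- Tao, L.; et al. 2026. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297.
- Wang, J.; et al. 2021. QPLEX: Duplex dueling multi-agent Q-learning. In *ICLR*.
- Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Wendel, J. G. 1962. A problem in geometric probability. *Math. Scand.* 11.

# Appendix

## Organization of the Appendix

Sections A.1 and A.2 prove Theorem 1 for odd and even $k$. Section A.3 proves Theorem 2. Throughout, $n$ is sufficiently large.

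For Theorem 1, we generate the ranking as the order of first appearance in an i.i.d. uniform sequence of joint actions. Let $P_\tau$ be the set of the first $N$ draws, where $N$ is an independent Poisson variable of mean $\tau$. The draws that fall in disjoint sets form independent Poisson samples. Moreover, $P_\tau=T_t$ for $t=|P_\tau|$, and $t\le2\tau$ whp when $\tau\to\infty$. By Lemma 1(a), to prove $t^*<2\tau$ whp it suffices to show that **whp $P_\tau$ is closed in no grid**.

## A.1 Proof of Theorem 1 for Odd $k$

Let $\tau=n^2\pi^{-n}$. A *box* is a set $\{a\}\times A_2\times\dots\times A_n\subseteq A^n$ with every $|A_j|=h$. There are at most $2^{nk}$ boxes, and $P_\tau$ misses each with probability at most $e^{-n^2/k}$. So whp it meets all of them.

The expected number of pairs in $P_\tau$ that differ in exactly one agent is at most $\tau^2nk^{1-n}$. This tends to zero because $1/\pi=2k/(k+1)<\sqrt k$. So whp there is no such pair.

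Assume both events and take any grid. Consider the $k$ grid points whose coordinates $2,\dots,n$ are the medians of $X_2,\dots,X_n$. Every closed halfspace containing one of them contains a box, and so meets $P_\tau$. Hence all $k$ points lie in $\operatorname{conv}P_\tau$. At most one belongs to $P_\tau$, so $P_\tau$ is not closed. ∎

## A.2 Proof of Theorem 1 for Even $k$

The following estimate is uniform over all spacings of the utilities.

**Lemma 2.** *Let $X_1,\dots,X_d\subset\mathbb R$ have $k$ elements each. Suppose that $\min X_j=-1$, $0\in X_j$, $\max X_j\ge1/k$, and at least half of each $X_j$ is non-positive. Let $v\in[-1+1/d,\,0]^d$. If $d$ is large in terms of $k$, then $2d$ independent uniform points $y^1,\dots,y^{2d}$ of $\prod_jX_j$ contain $v$ in their convex hull with probability at least*
$$2^{-d^2/2-C_1d^{3/2}\sqrt{\log d}},$$
*where $C_1$ depends only on $k$.*

*Proof.* Let $B=\lceil\sqrt{d\log d}\,\rceil$ and $F=2^B$. Note that $F$ grows faster than any power of $d$. Put $R_j=\max(1,\max X_j-v_j)$, and reorder the coordinates so that $R_1\le\dots\le R_d$. Call $j$ *long* if $R_j>F^2$, and *short* otherwise.

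We will impose sign conditions on the first $d$ points, prescribe their diagonal entries, and then prescribe $O(B)$ further points completely.

***Step 1:*** *A matrix with a large determinant.* Expose $y^i_j$ for all distinct $i,j\le d$, and require $y^i_j\le0$ whenever $i<j$. This has probability at least $2^{-d(d-1)/2}$. Define the $d\times d$ matrix
$$G_{ij}=(y^i_j-v_j)/R_i .$$
Whatever the diagonal entries are, $-1/R_i\le G_{ij}\le1$ for all $i,j$, and $|G_{ij}|\le1/R_i$ for $i<j$. Let $\tilde G$ be $G$ with the above-diagonal entries of its long rows replaced by zero. The two matrices differ by at most $F^{-2}$ in each entry.

For long $i$, prescribe $y^i_i=\max X_i$, so that $G_{ii}=1$. The principal submatrix of $\tilde G$ on the long indices is then triangular with determinant $1$. Here an empty determinant equals $1$.

Now adjoin the short indices one at a time. The new principal minor is an affine function of $G_{ii}$ whose slope is the previous minor. The choices $y^i_i=-1$ and $y^i_i=\max X_i$ give values of $G_{ii}$ at least $1$ apart. So one of them makes the new minor at least half the previous one in absolute value, and we prescribe that choice. In the end,
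$$|\det\tilde G|\ge2^{-d}.$$
Given the exposed entries, the prescribed diagonal occurs with probability $k^{-d}$.

***Step 2:*** *A large, well-conditioned submatrix.* We use the maximal-volume principle (cf. Goreinov and Tyrtyshnikov 2001). Among the square submatrices $\tilde H$ of $\tilde G$, including the empty one, choose one that maximizes $|\det\tilde H|\,F^{|J|}$. Here $I$ and $J$ denote its row and column sets.

By Hadamard's inequality, $d^{d/2}F^{|J|}\ge2^{-d}F^d$. Hence $F^{d-|J|}\le d^d\le F^B$, that is,
$$d-|J|\le B .$$
By maximality and Cramer's rule, the entries of $\tilde H^{-1}$ are at most $F$ in absolute value. So $\|\tilde H^{-1}\|\le dF$ in operator norm. The corresponding submatrix $H$ of $G$ satisfies $\|H-\tilde H\|\le dF^{-2}$. Therefore $H$ is invertible and $\|H^{-1}\|\le2dF$.

***Step 3:*** *Rounding.* Let $\eta=1/(2kd^2)$. For $\beta\in\mathbb R^d$, put
$$p(\beta)=v-\eta\,\beta^{\top}G .$$
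Let $\beta^0_i=1$ for long $i$ and $\beta^0_i=1/(4d)$ for short $i$. Call $\beta$ *admissible* if $\|\beta-\beta^0\|_\infty\le1/(4d)$.

An admissible $\beta$ is non-negative, and $|p_j(\beta)-v_j|\le1/(kd)$ for every $j$. For long $j$, separating row $j$, the other long rows and the short rows gives
$$(\beta^\top G)_j\ge\Big(1-\frac1{4d}\Big)-2dF^{-2}-\frac12>0 .$$
Set $c_j=0$ for long $j$ and $c_j=\max X_j$ for short $j$. Then $c_j\in X_j$ and $1+c_j\le2F^2$. The preceding bounds show that, for admissible $\beta$,
$$p_j(\beta)=-1+\theta_j(\beta)(1+c_j)\quad\text{with }0\le\theta_j(\beta)<1 .$$

For each $j\in J$, round $\theta_j(\beta^0)$ down to a multiple of $F^{-4}=2^{-4B}$. This asks for a change of at most $2F^{-2}$ in $p_j$. By Step 2, all these changes can be realized exactly by moving the $I$-coordinates of $\beta^0$ a Euclidean distance of at most
$$\eta^{-1}\cdot2dF\cdot\sqrt d\cdot2F^{-2}=8kd^{7/2}/F\le1/(4d).$$
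Fix the resulting admissible $\beta$ and write $p=p(\beta)$. Every $\theta_j$ with $j\in J$ now has at most $4B$ binary digits.

***Step 4:*** *Few further points suffice.* Let $\xi$ be uniform on $(0,1]$. Define a random point $V\in\prod_j\{-1,c_j\}$ as follows.

- For $j\in J$, let $\ell$ satisfy $2^{-\ell}<\xi\le2^{1-\ell}$. Set $V_j=c_j$ exactly when the $\ell$-th binary digit of $\theta_j$ is $1$.
- For $j\notin J$, set $V_j=c_j$ exactly when $\xi\le\theta_j$.

Then $\mathbb EV=p$. As a function of $\xi$, the point $V$ changes only at $4B$ dyadic thresholds and at most $B$ others. So $p$ is a convex combination of at most $5B+1\le d$ points of $\prod_jX_j$. Prescribe these as $y^{d+1},y^{d+2},\dots$, which has conditional probability at least $k^{-d(5B+1)}$.

The identity
$$(p-v)+\eta\sum_{i\le d}\frac{\beta_i}{R_i}\,(y^i-v)=0$$
now places $v$ in the hull of the sample. The total probability is at least $2^{-d(d-1)/2}k^{-d(5B+2)}$. ∎

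**Lemma 3.** *Let $k\ge4$ be even. There is a sequence $\tau_n$ with $\log\tau_n=n-\sqrt{2n}+O(n^{1/4}\sqrt{\log n})$ such that, for all large $n$ and every fixed grid, $P_{\tau_n}$ is closed with probability at most $1/2$.*

*Proof.* Let $d=\lfloor\sqrt{2n}-C_2n^{1/4}\sqrt{\log n}\rfloor$, with $C_2$ large enough that
$$d^2/2+C_1d^{3/2}\sqrt{\log d}\le n-n^{3/4}.\tag{3}$$
Put $\tau_n=n^32^{n-d}$ and $P=P_{\tau_n}$. All estimates below are uniform over grids.

Let $a_j<b_j$ be the two middle elements of $X_j$, and let $\mu_j$ be its mean. The expected number of draws in $Z=\prod_j\{a_j,b_j\}$ is $\tau_n(2/k)^n\le n^32^{-d}=o(1)$. It therefore suffices to show that whp $\operatorname{conv}P$ meets $Z$.

***Step 1:*** *Cells.* We give each agent one or two *sides*. A side is a subset of $X_j$ with a distinguished endpoint.

- If $a_j\le\mu_j\le b_j$, the agent is *balanced*. Its sides are $\{x\le a_j\}$ with endpoint $a_j$, and $\{x\ge b_j\}$ with endpoint $b_j$. Each has $k/2$ elements.
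- If $\mu_j<a_j$, its only side is $\{x\ge a_j\}$, with endpoint $a_j$. If $\mu_j>b_j$, its only side is $\{x\le b_j\}$, with endpoint $b_j$. These have $k/2+1$ elements.

Given a side, normalize the coordinate affinely so that the distinguished endpoint becomes $0$ and the other end becomes $-1$. The side is then $X_j\cap[-1,0]$, we have $\min X_j=-1$, and the mean becomes a number $\rho_j\ge0$. In particular, $\max X_j\ge1/k$.

Score each agent by the least $\rho_j$ among its sides. Let $E$ be a set of $d$ agents with the lowest scores, and fix a minimizing side for each of them. Let $\rho^*=\max_{j\in E}\rho_j$. Every side of every agent outside $E$ has $\rho_j\ge\rho^*$.

A *cell* is obtained by restricting each coordinate outside $E$ to one of its sides, leaving the coordinates in $E$ free. Distinct cells are disjoint. Each cell determines normalized coordinates for all agents, and their origin is a point of $Z$.

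***Step 2:*** *Points that are always captured.* By the Sauer–Shelah lemma, closed halfspaces cut out at most $(k^n+1)^{n+1}$ subsets of the grid. A subset of uniform measure at least $2^{d-n}/(8k)$ is missed by $P$ with probability at most $e^{-n^3/(8k)}$. So whp $P$ meets every closed halfspace of at least this measure. Assume that it does.

Let $q$ satisfy $q_j=\mu_j$ on a set $K$ of at least $d-1$ agents, and $q_j\in\{a_j,b_j\}$ elsewhere. We claim that $q\in\operatorname{conv}P$.

Fix $g\in\mathbb R^n$ and let $x$ be uniform on the grid. Put $W=\sum_{j\in K}g_j(x_j-\mu_j)$. Each summand $\zeta$ is centered and satisfies $\zeta^2\le k\,\mathbb E\zeta^2$. By independence and $k\ge3$, we get $\mathbb EW^4\le k(\mathbb EW^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give
$$\mathbb EW^2/k\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\,\Pr[W>0].$$
Thus $\Pr[W\ge0]\ge1/(4k)$, which also holds when $W\equiv0$. Independently, each $j\notin K$ has $g_j(x_j-q_j)\ge0$ with probability at least $1/2$. Hence $\{g\cdot(x-q)\ge0\}$ has measure at least $2^{d-n}/(8k)$ and meets $P$. The claim follows by separation.

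Now use the normalized coordinates of any cell. Take the points $q$ that equal $0$ at one agent of $E$ and equal the mean at the other agents of $E$. Averaging over the exceptional agent and using convexity gives
$$\{(1-1/d)\rho_E\}\times\prod_{j\notin E}[0,\rho_j]\ \subseteq\ \operatorname{conv}P,\tag{4}$$
where $\rho_E=(\rho_j)_{j\in E}$.

***Step 3:*** *One good cell suffices.* Let $v=-(1-1/d)\rho_E/\rho^*$, or $v=0$ if $\rho^*=0$. Then $v\in[-1+1/d,0]^E$. Call a cell *good* if $v$ lies in the hull of the $E$-projections of the draws in that cell.

A good cell provides a point $x\in\operatorname{conv}P$ with $x_E=v$ and $x_j\in[-1,0]$ for $j\notin E$. Since $\rho^*\le\rho_j$ outside $E$, the point $-\rho^*x$ belongs to the set in (4). The origin lies on the segment from $x$ to $-\rho^*x$. So $\operatorname{conv}P$ meets $Z$.

***Step 4:*** *A good cell exists.* Suppose first that more than $n^{2/3}$ agents outside $E$ are unbalanced, and fix any cell. For each of the $k^d$ possible $E$-projections, the expected number of draws in the cell with that projection is at least
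$$n^3(1+2/k)^{n^{2/3}}k^{-d}\ge n^3 .$$
So whp every projection occurs, and the cell is good.

Otherwise there are at least $2^{n-d-n^{2/3}}$ cells. Each receives a Poisson number of draws with mean at least $n^3$, hence at least $2d$ draws with probability at least $1/2$. The $E$-projections of these draws are independent and uniform. By Lemma 2 and (3), each cell is good with probability at least $2^{-n+n^{3/4}-1}$, independently of the other cells. Since $n^{3/4}-n^{2/3}-d\to\infty$, whp some cell is good. ∎

**Completing the proof.** Let $\sigma=\lceil4\log n/\log k\rceil$ and $\tau=k^\sigma\tau_{n-\sigma}$. Fixing the actions of the first $\sigma$ agents divides $A^n$ into $k^\sigma\ge n^4$ slices, which carry independent Poisson samples of mean $\tau_{n-\sigma}$. If $P_\tau$ is closed, so is its part in each slice. By Lemma 3, $P_\tau$ is closed in a fixed grid with probability at most $2^{-n^4}$.

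We count grids by the method of Goodman and Pollack (1986). Each $(n+1)$-tuple of joint actions has an orientation determinant, which is a polynomial of degree at most $n$ in the $nk$ utilities. The signs of these polynomials determine which sets are closed. Indeed, Carathéodory's theorem reduces hull membership to affinely independent sets. Such a set extends to an affine basis within the grid, and the signs of the barycentric coordinates are determined by the orientations.

Warren's theorem, in the form that allows zeros (Warren 1968; Alon 1995), states that $m\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(8e\Delta m/\nu)^\nu$ sign patterns. With $m=k^{n(n+1)}$, $\nu=nk$ and $\Delta=n$, this is $2^{O(n^3)}$.

A union bound shows that whp $P_\tau$ is closed in no grid. Since $\log\tau=n-\sqrt{2n}+O(n^{1/4}\sqrt{\log n})$, the theorem follows. ∎

## A.3 Proof of Theorem 2

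**Lemma 4.** *In the grid (2), suppose that a grid point $z$ lies in $\operatorname{conv}(T\setminus\{z\})$. Then there are $\ell\ge1$ and distinct $y^0,\dots,y^\ell\in T$ such that:*

*(a) they have identical actions outside a set of $\ell$ agents;*

*(b) for each $i\le\ell$, the points $y^0,\dots,y^i$ have identical bits outside a set of at most $i$ agents.*

*Proof.* The distance between two distinct elements of $X_j$ lies in $[\varepsilon_j^a/2,\varepsilon_j^a]$ for an integer $0\le a\le k$, which we call its *order*. The order is $0$ across clusters. Within a cluster, it is the smaller of the two exponents in (2). Consequently, if $x<x'<x''$ are in $X_j$, then $x'-x$ and $x''-x'$ have different orders.

Write $z=\sum_{y\in Y}\lambda_yy$ as a convex combination with positive weights, where $Y\subseteq T\setminus\{z\}$ is affinely independent. Let $D$ be the set of coordinates on which $Y$ is not constant. Then $2\le|Y|\le|D|+1$.

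For $j\in D$, the terms $\lambda_y(y_j-z_j)$ sum to zero and are not all zero. Let $y$ give the largest term and $y'$ the most negative one. Join them by an edge labeled $j$. There are at most $n$ terms of each sign, so each of these two terms is at least $1/n$ times any term in absolute value. Since $y'_j<z_j<y_j$, it follows that
$$\frac{\lambda_y}{\lambda_{y'}}\in\Big[\frac1{2n},\,2n\Big]\cdot\varepsilon^{\,m_j(k+1)^j}\quad\text{for an integer }m_j\text{ with }1\le|m_j|\le k .$$

Multiply these ratios along any nonempty path or cycle. The labels are distinct, so the exponent of $\varepsilon$ is a nonzero integer: the largest label outweighs all the others together. By the choice of $\varepsilon$, the product is at most $(2n)^{-2}$ or at least $(2n)^2$.

In particular, the graph has no cycle and no parallel edges. It has $|D|\ge|Y|-1$ edges, so it is a spanning tree on $Y$. This proves (a) with $\ell=|D|=|Y|-1$. It also shows that any two weights differ by a factor of at least $4n^2$.

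List $Y$ as $y^0,\dots,y^\ell$ in decreasing order of weight. Suppose that $y^0,\dots,y^i$ do not all have the same bit at agent $j$. One of them lies in the cluster not containing $z_j$, so its term is at least $\lambda_{y^i}/2$ in absolute value. As distances are at most $1$, both ends of edge $j$ then have weight at least $\lambda_{y^i}/(2n)$. They are therefore among $y^0,\dots,y^i$. These $i+1$ vertices span at most $i$ edges of the tree, which proves (b). ∎

**Completing the proof.** By Lemma 1(b), it suffices to show that whp $T_t$ contains no tuple as in Lemma 4. Any $m$ given distinct joint actions all lie in $T_t$ with probability at most $(t/k^n)^m$. So the expected number of $m$-tuples of distinct elements of $T_t$ with a given property is at most $t^m$ times the probability that an i.i.d. uniform tuple has it.

Choose the parameters as follows:
$$
\begin{aligned}
k\text{ even:}&\quad r=\lceil\sqrt{2n}\,\rceil,&&t=\lfloor2^{n-r}/n\rfloor;\\
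k\text{ odd:}&\quad r=\Big\lceil\frac{\log n}{\log(\pi/(1-\pi))}\Big\rceil,&&t=\lfloor\pi^{r-n}/(2n)\rfloor .
\end{aligned}
$$
These values of $t$ have the claimed size. In both cases, $r=o(n)$ and $t\le k^{n/2}/n$.

*Tuples with $\ell<r$.* By (a), their expected number is at most
$$\sum_{\ell=1}^{r-1}t^{\ell+1}n^\ell k^{-\ell(n-\ell)}\le\frac kn+k^{n/2}\sum_{\ell\ge2}k^{\ell(r-n/2)}=o(1).$$

*Tuples with $\ell\ge r$, for even $k$.* We count only the first $r+1$ points. The sets of agents at which the bits of $y^0,\dots,y^i$ disagree are nested. By (b), there are distinct agents $j_1,\dots,j_r$ such that each $y^i$ has the same bits as $y^0$ outside $\{j_1,\dots,j_i\}$. The bits are unbiased, so the expected number is at most
$$t^{r+1}n^r\prod_{i=1}^r2^{i-n}\le\frac{2^{\,n-r(r+1)/2}}n\le\frac1n .$$

*Tuples with $\ell\ge r$, for odd $k$.* By (b), the first $r+1$ points have identical bits outside a set of $r$ agents. The two bit values have probabilities $\pi$ and $1-\pi$. The expected number is therefore at most
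$$t^{r+1}n^r\big(\pi^{r+1}+(1-\pi)^{r+1}\big)^{n-r}\le\big(tn\pi^{n-r}\big)^{r+1}\Big(1+\frac1n\Big)^n\le e\,2^{-r-1}=o(1).$$

Thus whp no tuple as in Lemma 4 exists, and Lemma 1(b) provides the mixer. ∎
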